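# Newton Algorithms for Optimizing over Analytic Functions: Degenerate, Convex and Generic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth real function Γ on $\partial D\times\mathbb C^N$, consider minimizing $\sup_\theta\Gamma(e^{i\theta},f(e^{i\theta}))$ over bounded analytic $f:D\to\mathbb C^N$. Helton, Merino and Walker proved that Newton's method for the optimality equations is locally quadratically convergent at a smooth solution under four assumptions: Γ is strictly plurisubharmonic, its gradient does not vanish along the solution, the dual function is outer, and a Hankel equation has only the trivial solution.

Keeping the first two assumptions, we prove local quadratic convergence of a regularized Newton iteration without outerness and under a weaker form of the Hankel condition, in Sobolev norms of order greater than 1/2. When Γ is strongly convex and the optimal value exceeds the pointwise lower bound, we give an algorithm that converges from every smooth initial guess, eventually quadratically, with no further nondegeneracy assumption. Finally, for generic strictly plurisubharmonic Γ, the last two assumptions hold at every continuous solution along which the gradient does not vanish. For such solutions this proves the genericity conjecture of Helton, Merino and Walker in every dimension.

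**Contents**

1. Introduction
2. Characterization of solutions to $OPT^\infty$
3. The regularized Newton iteration for solving $OPT^\infty$
4. A globally convergent algorithm for strongly convex Γ
5. The Newton iteration for generic Γ
6. References

## 1 Introduction

Write $H_N^\infty$ for the bounded analytic maps of the unit disk $D$ into $\mathbb C^N$, identified with their boundary values, and $A_N$ for those that are continuous on $\overline D$. Worst case design in the frequency domain leads to the problem

$$OPT^\infty\qquad\begin{array}{l}\text{For a smooth }\Gamma:\partial D\times\mathbb C^N\to\mathbb R,\text{ compute}\\ \gamma^*=\inf_{f\in H^\infty_N}\operatorname{ess\,sup}_\theta\Gamma(e^{i\theta},f(e^{i\theta}))\\ \text{and the functions that attain it.}\end{array}$$

Suppose that $f\in A_N$ is a minimizer and that $a=\frac{\partial\Gamma}{\partial z}(\cdot,f)$ has no zero. Then $\Gamma(\cdot,f)$ is constant, and there is a weight $w$ for which the *dual function* $e^{-i\theta}wa$ is analytic. Helton, Merino and Walker [HMW] wrote these conditions as an operator equation $T(f,w)=0$. Their main result (Theorem 6 and Corollary 1 there) concerns Γ strictly plurisubharmonic in $z$. It says that Newton's method converges locally and quadratically to a smooth solution with $w>0$, provided that

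- i. $a$ has no zero on $\partial D$;
- ii. the dual function is outer;
- iii. a certain Hankel equation has only the trivial solution.

Hypothesis ii fails already for $\Gamma=|z-e^{-2i\theta}|^2$. Conjecture 1 of [HMW] asserts that it holds for generic Γ, and the authors expect the same of iii. We improve their theorem in three ways.

*Degenerate solutions.* We compute the dimension of the null space of $T'$, which shows that Newton's step is undefined at points arbitrarily near the solution when ii fails. A regularized step nevertheless converges locally and quadratically. It needs i and strict plurisubharmonicity (or the weaker condition (L) below), together with a weakened form of iii. It does not need ii. See Theorem 1 and Corollary 1.

*Global convergence.* Let Γ be strongly convex and let $\gamma^*>\max_\theta\min_z\Gamma$, which is the form that i takes in this case. We give an algorithm that converges to the optimizer from every smooth initial guess with $w>0$. It reaches accuracy ε after at most $C+\log_2\log(1/\varepsilon)$ linear systems, where $C$ depends on the problem, the norm and the guess. See Theorem 2.

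*Generic problems.* For generic Γ and every $N$, both ii and iii hold at all continuous solutions that satisfy (L). In a generic family with ℓ real parameters, the dual function of such a solution has at most $\ell/(2N)$ zeros in $D$, and this bound is sharp. See Theorem 3.

All results concern iterations in function space; discretization is not studied. The estimate in [HMW] is stated for Sobolev norms of every order $s\ge0$. We treat $s>1/2$, where the norm controls the values of the functions, and integers $s\ge3$ in the global theorem.

**Earlier work.**

For $N=1$, genericity of ii is due to Merino [Mer], and Wegert [We] proved convergence of a method of Newton type based on Riemann–Hilbert problems. Primal-dual interior point methods for $OPT^\infty$ were proposed and tested in [HMW2]. Dym, Helton and Merino [DHM] studied the Fredholm property and invertibility of $T'$ for matrix valued Γ, and our Lemma 1 is a result of that known kind. Existence, uniqueness and smoothness of the optimizer for strictly hypoconvex sublevel sets are due to Whittlesey [Wh1], [Wh2], whose theorem we use. We know of no earlier quadratic convergence theorem for this problem when ii fails, no global one for general strongly convex Γ, and no proof of the conjecture for $N>1$.

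Several tools are borrowed. The regularity argument in Section 2 follows Lempert [L] and [Wh1], and rests on Webster [Wb] and Chirka [C]. The regularized step is that of Levenberg and Marquardt, whose quadratic convergence under an error bound was proved in finite dimensions by Yamashita and Fukushima [YF]. Convergence of a central path to an analytic center is familiar from linear programming [Meg]. Section 5 uses transversality in the manner of Smale [S].

**Notation.**

Smooth means $C^\infty$. We write $\int g$ for $\int_0^{2\pi}g\,d\theta/2\pi$, χ for the function $e^{i\theta}$, $H^p_N$ for the $\mathbb C^N$-valued Hardy spaces, and $P$ for the orthogonal projection of $L^2$ onto $H^2$. Standard facts on Hardy spaces are in [G]. Dimensions are real, and the constant $C$ may change from line to line.

The Sobolev space $W^s$ has norm $\|g\|_s^2=\sum(1+j^2)^s|\hat g_j|^2$. It is the space $\mathcal S_{2s}$ of [HMW]. For $s>1/2$ it is an algebra of continuous functions, and substitution $g\mapsto G(\cdot,g)$ into a smooth $G$ is a smooth map of $W^s$. The derivatives of this map are bounded on bounded sets of functions whose graphs stay in a compact subset of the domain of $G$.

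Given $f$, put
$$a=\Big(\frac{\partial\Gamma}{\partial z_j}\Big),\qquad A=\Big(\frac{\partial^2\Gamma}{\partial\bar z_j\partial z_k}\Big),\qquad B=\Big(\frac{\partial^2\Gamma}{\partial z_j\partial z_k}\Big),$$
all evaluated at $(\cdot,f)$, and put $q(h,h_1)=\Re\,\bar h_1^t(Ah+\bar B\bar h)$. The form $q$ is symmetric, and
$$\Gamma(\cdot,f+h)=\Gamma(\cdot,f)+2\Re\,a^th+q(h,h)+O(|h|^3).$$
We call Γ *strictly plurisubharmonic* if $A>0$ everywhere. We call it *strongly convex* if $q(h,h)\ge c_0|h|^2$ on all of $\partial D\times\mathbb C^N$ for one constant $c_0>0$; this implies $A>0$. Our basic condition on $f$ is
$$\det\begin{pmatrix}A&\bar a\\ a^t&0\end{pmatrix}\neq0\quad\text{on }\partial D.\tag{L}$$
It implies i, and it is equivalent to i when $A>0$ or $N=1$.

## 2 Characterization of solutions to $OPT^\infty$

### 2.1 Smoothness and multipliers

**Definition 1** *A function $f\in A_N$ is stationary if $\Gamma(\cdot,f)$ is constant and $wa\in\chi H^1_N$ for some $w\in L^1$ with $w\geq0$ and $\int w=1$. Such a $w$ is a multiplier.*

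These are the optimality conditions Ia and Ib of [HMW]. We need the following theorem of Chirka [C]: *a map that is holomorphic on an annulus $r<|\zeta|<1$, is continuous up to $\partial D$, and takes $\partial D$ into a smooth totally real submanifold of $\mathbb C^l$, is smooth up to $\partial D$.*

**Proposition 1** *Let $f\in A_N$ be stationary and satisfy (L). Then $f$ is smooth, and*
$$va=\chi^nF_0\tag{1}$$
*for an integer $n\ge1$, a smooth $v>0$ with $\int v=1$, and a smooth $F_0\in A_N$ with no zero in $\overline D$. A real $\kappa\in L^1$ satisfies $\kappa a\in\chi H^1_N$ if and only if $\kappa/v$ is a trigonometric polynomial of degree at most $n-1$.*

**Proof:** Let $w$ be a multiplier. Approximating $\bar a$, choose a vector trigonometric polynomial $b$, of degree $d$, with $\Re\,a^tb>0$. Put $\varphi=\arg a^tb$ and $g=\exp(i\varphi-\tilde\varphi)$, where $\tilde\varphi$ is the conjugate function. Since $\sup|\varphi|<\pi/2$, both $g$ and $1/g$ are outer functions in $H^1$. The function $v_1=g/(a^tb)$ is positive.

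Set $p=w/v_1=(wa)^tb/g$. Then $p\ge0$ and $\chi^dp\in H^{1/2}$. As in [NN], write $\chi^dp=IO^2$ with $I$ inner and $O\in H^1$ outer. Since $p=O\bar O$, we get $\chi^d\bar O=IO\in H^1$. Hence $O$ is a polynomial of degree at most $d$, and $\chi^dp$ is a polynomial. Let $Q$ be the monic polynomial whose zeros are those of $\chi^dp$ in $D$, and put $\psi=a/(a^tb)$. Then
$$Q\psi=\frac{\chi^d\,wa}{(\chi^dp/Q)\,g}$$
is an $H^1_N$ function divided by an outer function, and it is continuous on $\partial D$. By Smirnov's theorem $Q\psi\in A_N$.

Thus $\zeta\mapsto(\zeta,f(\zeta),\psi(\zeta))$ is holomorphic on an annulus and continuous up to $\partial D$. It takes $\partial D$ into
$$\Lambda=\Big\{\Big(\zeta,z,\frac{\alpha}{\alpha^tb(\zeta)}\Big):\ |\zeta|=1,\ \Gamma(\zeta,z)=\gamma,\ |z-f(\zeta)|<\epsilon\Big\},$$
where $\alpha=\frac{\partial\Gamma}{\partial z}(\zeta,z)$ and $\gamma=\Gamma(\cdot,f)$. For small ε this is a smooth manifold, and the determinant in (L) is nonzero at its points.

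Suppose that $V=(\dot\zeta,h,\dot\psi)$ and $iV$ are both tangent to Λ. Then $\dot\zeta=0$ and $\alpha^th=0$. Moreover, the conjugate linear part of the $z$-differential of $\alpha/(\alpha^tb)$ vanishes at $h$. Since the differential of α is $Bh+\bar A\bar h$, this gives $Ah=\lambda\bar\alpha$ for a scalar λ. The matrix in (L) then annihilates $(h,-\lambda)$, so $h=0$ and $V=0$. Hence Λ is totally real, and $f$ is smooth by Chirka's theorem.

Now $a$, $g$ and $v_1$ are smooth. The function $v_1a=g\psi$ is meromorphic in $D$ with finitely many poles and zeros, and it has no zero on $\partial D$. Multiplying by the positive function $|\chi-\beta|^2=(\chi-\beta)(1-\bar\beta\chi)/\chi$, or by its reciprocal, moves a pole or zero from $\beta\in D$ to the origin. Finitely many such steps and a normalization give (1) for some integer $n$.

Since $F_0$ has no zero in $\overline D$, there is $c\in A_N$ with $c^tF_0=1$. Therefore $\kappa a\in\chi H^1_N$ if and only if $\chi^{n-1}\kappa/v\in H^1$. For real κ this says that the Fourier coefficients of $\kappa/v$ vanish for $|j|\ge n$. Taking $\kappa=w$ shows that $n\ge1$. ∎

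The functions κ in Proposition 1 form a space of dimension $2n-1$, so $n$ is determined by $f$. We call it the *order* of $f$. If $w=pv$ is a positive multiplier, the dual function $\chi^{n-1}pF_0$ has exactly $n-1$ zeros in $D$, by the argument principle. So hypothesis ii says that $n=1$.

### 2.2 The strongly convex case

For strongly convex Γ put $\gamma_0=\max_\theta\min_z\Gamma(e^{i\theta},z)$. A stationary $f$ with multiplier $w$ is then a global minimizer, because for every $g\in H^\infty_N$,
$$\operatorname{ess\,sup}\Gamma(\cdot,g)\ \ge\int w\,\Gamma(\cdot,g)\ \ge\int w\big(\Gamma(\cdot,f)+2\Re\,a^t(g-f)\big)=\Gamma(\cdot,f).\tag{2}$$
If $f$ also satisfies i, then $\gamma^*>\gamma_0$.

The converse rests on Theorem 2 of [Wh2], which for $N\ge2$ includes the following statement. *Suppose that $\{\Gamma=\gamma^*\}$ is a smooth manifold, diffeomorphic to $\partial D\times S^{2N-1}$ by a map preserving the first coordinate. Suppose that its fibers bound the sets $\{z:\Gamma(\zeta,z)<\gamma^*\}$, and that these are bounded and strongly convex. Then $OPT^\infty$ has exactly one solution $f^*$, this solution is smooth, and $\Gamma(\cdot,f^*)\equiv\gamma^*$.*

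**Proposition 2** *If Γ is strongly convex and $\gamma^*>\gamma_0$, then $OPT^\infty$ has a unique solution $f^*$. It is smooth and stationary, and it satisfies (L).*

**Proof:** Parametrize each fiber of $\{\Gamma=\gamma^*\}$ radially from the minimum point of $\Gamma(\zeta,\cdot)$. This shows that the quoted theorem applies. If $N=1$, apply it to $\Gamma(\zeta,z_1)+|z_2|^2$. Since $\gamma^*>\gamma_0$, the function $a$ has no zero, so (L) holds.

By optimality, no $h\in A_N$ has $\Re\,a^th<0$ on all of $\partial D$. The Hahn–Banach theorem gives a probability measure σ such that $a\,d\sigma$ annihilates $A_N$. By the F. and M. Riesz theorem, $a\,d\sigma$ has a density in $\chi H^1_N$. As $a$ has no zero, σ has a density too, and this density is a multiplier. ∎

## 3 The regularized Newton iteration for solving $OPT^\infty$

### 3.1 Statement of the problem

Let $X^s$ be the real space of pairs $(h,\kappa)$ in $W^s$ with $h\in H^2_N$, κ real and $\int\kappa=0$. Its norm is given by $\|(h,\kappa)\|_s^2=2\|h\|_s^2+\|\kappa\|_s^2$. Orthogonality always refers to the inner product of $X^0$,
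$$\langle(h,\kappa),(h_1,\kappa_1)\rangle=\int\big(2\Re\,\bar h_1^th+\kappa\kappa_1\big).$$
The orthogonal projection onto $X^0$ is $\Pi(g,\phi)=(Pg,\phi-\int\phi)$. It commutes with $d/d\theta$.

Fix $s>1/2$. The unknown $x=(f,w)$ ranges over the affine space $\mathcal X^s=(0,1)+X^s$. For $\mu\geq 0$ define
$$T_\mu(x)=\Pi\big(w\bar a,\ \Gamma(\cdot,f)+\mu/w\big),\qquad T=T_0,\tag{3}$$
where $w>0$ is required if $\mu>0$. Positive μ will be used in Section 4. With $w=1+2\Re\chi\beta$, the map $T$ is that of [HMW], up to a fixed real linear isomorphism of its range.

**Problem B.** Find $x=(f,w)\in\mathcal X^s$ with $w>0$ and $T(x)=0$.

A solution consists of a stationary function and a positive multiplier. Differentiation of (3) gives
$$T_\mu'(x)(h,\kappa)=\Pi\big(w(Ah+\bar B\bar h)+\kappa\bar a,\ \ 2\Re\,a^th-\mu\kappa/w^2\big).\tag{4}$$
This operator is also bounded on $X^0$. It is symmetric there, since
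$$\langle T'_\mu(x)(h,\kappa),(h_1,\kappa_1)\rangle=\int\Big(2w\,q(h,h_1)+2\kappa\,\Re\,a^th_1+2\kappa_1\Re\,a^th-\mu\frac{\kappa\kappa_1}{w^2}\Big).\tag{5}$$

### 3.2 The Fredholm index of $T'$

Consider the Hermitian matrix function
$$M=\begin{pmatrix}wA&\chi\bar a\\ \bar\chi a^t&-\mu/w^2\end{pmatrix}.$$
For $w>0$ it is invertible if $\mu=0$ and (L) holds, and also if $\mu>0$ and $A>0$.

**Lemma 1** *Let $x\in\mathcal X^s$.*

*(a) If $M$ is invertible on $\partial D$, then $T'_\mu(x)$ is Fredholm of index 0 on $X^s$. Its null space $K$ equals its null space in $X^0$, and its range is $K^\perp=\{\xi\in X^s:\xi\perp K\}$.*

*(b) For every $\rho>0$, the operator $T'(x)^2+\rho^2$ is invertible on $X^s$.*

**Proof:** For $m\in W^s$, the maps $g\mapsto P[m\bar g]$ and $g\mapsto(I-P)[mg]$ on $W^s\cap H^2$ have norm at most $C\|m\|_s$. They have finite rank when $m$ is a trigonometric polynomial, so they are always compact.

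Identify $X^s$ with $W^s\cap H^2_{N+1}$ by writing $\kappa=2\Re\chi\delta$. By (4), $T'_\mu(x)$ becomes the Toeplitz operator $\mathcal T_Mg=P[Mg]$ plus a compact operator. Also $\mathcal T_{M}\mathcal T_{M_1}-\mathcal T_{MM_1}$ is compact for symbols in $W^s$, so invertible symbols give Fredholm operators.

If $M$ is Hermitian and invertible, then $M+it$ is invertible for all real $t$. The operator $\mathcal T_M+it$ is invertible for large $t$. Hence the index of $\mathcal T_M$ is 0.

Let $K_0\supset K$ be the null space in $X^0$. By symmetry the range is orthogonal to $K_0$. As $X^s$ is dense in $X^0$, the range therefore has codimension at least $\dim K_0$. Its codimension is $\dim K$, and (a) follows.

Modulo compact operators, $T'(x)^2+\rho^2$ is the Toeplitz operator with the positive definite symbol $M^2+\rho^2$. It thus has index 0, and it is injective by symmetry. ∎

### 3.3 The null space of $T'$

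Let $(f,w)$ solve Problem B. Put $\mathcal N=\{h\in H^2_N:a^th=0\}$ and
$$\mathcal N_0=\Big\{h\in\mathcal N:\int w\,q(h,h_1)=0\ \text{ for all }h_1\in\mathcal N\Big\},\qquad\nu=\dim\mathcal N_0.$$
By Lemma 6 and equation (45) of [HMW], hypothesis iii says that $\nu=0$.

**Proposition 3** *Let $x=(f,w)$ solve Problem B, where $f$ satisfies (L) and has order $n$. Then the null space $K$ of $T'(x)$ has dimension $2(n-1)+\nu$.*

**Proof:** For $h\in H^2_N$ put $y=w(Bh+\bar A\bar h)$, so that $w\,q(h,h_1)=\Re\,h_1^ty$. By (4) and Lemma 1, a pair $(h,\kappa)\in X^0$ lies in $K$ exactly when
$$y+\kappa a\in\chi H^2_N\qquad\text{and}\qquad\Re\,a^th\ \text{ is constant}.\tag{6}$$
By Proposition 1, the solutions with $h=0$ form a space of dimension $2(n-1)$. It remains to show that $(h,\kappa)\mapsto h$ maps $K$ onto $\mathcal N_0$.

Assume (6). Since $wa^th\in\chi H^2$ has mean zero, the constant in (6) is 0. Then $wa^th$ has zero real part, so it vanishes, and $h\in\mathcal N$. Multiply the first relation in (6) by $h_1^t$, with $h_1\in\mathcal N$, and integrate. This gives $h\in\mathcal N_0$.

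Conversely, let $h\in\mathcal N_0$. Since $\mathcal N$ is a complex space, $\int h_1^ty=0$ for all $h_1\in\mathcal N$. Take $c\in A_N$ with $c^tF_0=1$, and let $h_1=h_2-(F_0^th_2)c$ with $h_2\in H^2_N$ arbitrary. We obtain
$$y-(c^ty)F_0\in\chi H^2_N.$$
Because $n\ge1$, there is a real $p\in L^2$ whose Fourier coefficients of index $j\le-n$ agree with those of $-\bar\chi^nc^ty$. Then $c^ty+\chi^np\in\chi H^2$, so $\kappa=pv$ satisfies (6). Subtracting a multiple of $w$ from κ makes $\int\kappa=0$. ∎

Thus $T'(x)$ is invertible if and only if both ii and iii hold. If $n>1$, the null vectors $(0,\kappa)$ are also null vectors of $T'(f,\tilde w)$ for every $\tilde w$. So Newton's step is undefined at nonsolutions arbitrarily close to $x$.

### 3.4 Derivation of the local convergence result

Given $x\in\mathcal X^s$, put $\rho=\|T(x)\|_s$. The *regularized Newton iteration* is
$$x^+=x-\big(T'(x)^2+\rho^2\big)^{-1}T'(x)\,T(x),\tag{7}$$
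with $x^+=x$ if $\rho=0$. By Lemma 1(b) it is defined at every $x$. That lemma holds for all orders greater than 1/2, so $x^+$ is smooth when $x$ is.

Equivalently, $x^+=x+\xi$, where
$$\mathcal L(\xi,\eta):=\big(T'(x)\xi-\rho\eta,\ T'(x)\eta+\rho\xi\big)=(-T(x),0).\tag{8}$$
A step therefore costs one linear system, twice the size of Newton's and built from the same Toeplitz and Hankel operators.

**Theorem 1** *Let $s>1/2$. Let $x^*=(f^*,w^*)$ solve Problem B, where $f^*$ satisfies (L) and has order $n$. Assume:*

*iii′. The solutions of Problem B include a smooth submanifold $Z$ of $\mathcal X^s$ through $x^*$ of dimension $2(n-1)+\nu$.*

*Then there are a neighborhood $V$ of $x^*$ and a constant $C$ such that, for every $x_0\in V$, the iterates $x_j$ of (7) converge to a point $x_\infty\in Z$, and*
$$\|x_{j+1}-x_\infty\|_s\le C\|x_j-x_\infty\|_s^2.\tag{9}$$
*Moreover, the numbers $\rho_j=\|T(x_j)\|_s$ satisfy $\rho_{j+1}\le\rho_j/2$ and $\|x_{j+1}-x_j\|_s\le C\rho_j$.*

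There is no restriction on $n$. Hypothesis iii′ follows from iii, as Corollary 1 shows, and it also allows optimizers that are not isolated.

**Proof:** Let $K$ be the null space of $T'(x^*)$. By Lemma 1, $X^s=K\oplus K^\perp$ and $T'(x^*)$ is an isomorphism of $K^\perp$. The tangent space of $Z$ at $x^*$ lies in $K$, so it equals $K$ by Proposition 3.

By the inverse function theorem, each $x$ near $x^*$ has the form $\hat x+y$, with $\hat x\in Z$ near $x^*$ and $y\in K^\perp$ small. We have $T(x)=\int_0^1T'(\hat x+ty)y\,dt$, and $T'(\hat x+ty)$ is close to $T'(x^*)$. Hence, on a small ball $V_0$ about $x^*$,
$$\|y\|_s\le C\rho,\qquad\|T(x)-T'(x)y\|_s\le C\rho^2.\tag{10}$$

Since $K$ is finite dimensional, $\|\xi\|_s\le C(\|T'(x^*)\xi\|_s+\|\xi\|_0)$ on $X^s$. This estimate survives small perturbations of the operator. After shrinking $V_0$, we therefore have for all $x\in V_0$ and all $\xi,\eta\in X^s$
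$$\|(\xi,\eta)\|_s\le C\big(\|\mathcal L(\xi,\eta)\|_s+\|(\xi,\eta)\|_0\big).$$
By symmetry of $T'(x)$, the cross terms in $\|\mathcal L(\xi,\eta)\|_0^2$ cancel, so $\|\mathcal L(\xi,\eta)\|_0\ge\rho\|(\xi,\eta)\|_0$. For $\rho>0$ it follows that
$$\|(\xi,\eta)\|_s\le C\rho^{-1}\|\mathcal L(\xi,\eta)\|_s.\tag{11}$$

Now let $(\xi,\eta)$ solve (8). By (10), the vector $\mathcal L(\xi+y,\eta)=(T'(x)y-T(x),\rho y)$ has norm at most $C\rho^2$. Then (10) and (11) give $\|\xi\|_s+\|\eta\|_s\le C\rho$. Since $T(x)+T'(x)\xi=\rho\eta$, Taylor's formula yields
$$\|x^+-x\|_s\le C\rho,\qquad\|T(x^+)\|_s\le C\rho^2.\tag{12}$$

If $x_0$ is close enough to $x^*$, induction with (12) shows that $\rho_{j+1}\le\rho_j/2$ and that all $x_j$ stay in a closed ball inside $V_0$. They converge to a zero $x_\infty$ of $T$, which lies in $Z$ by (10). Summing the steps gives $\|x_j-x_\infty\|_s\le C\rho_j$. Since $T$ is Lipschitz on $V_0$, also $\rho_j\le C\|x_j-x_\infty\|_s$. Thus (9) follows from $\rho_{j+1}\le C\rho_j^2$. ∎

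**Corollary 1** *Let $f^*\in A_N$ be stationary and satisfy (L). Let $w^*$ be a multiplier with $\min w^*>0$ and $\nu=0$. Then the conclusion of Theorem 1 holds for every $s>1/2$, and the first component of $x_\infty$ is $f^*$.*

*The condition $\nu=0$ is automatic if, at each point of $\partial D$, $q(h,h)>0$ for all vectors $h\ne0$ with $a^th=0$. In particular it is automatic if $N=1$ or Γ is strongly convex.*

**Proof:** By Proposition 1, $(f^*,w^*)$ is smooth. The pairs $(f^*,w)$, with $w$ a positive multiplier, form a manifold $Z$ of dimension $2(n-1)$. The last assertions follow by taking $h_1=h$ in the definition of $\mathcal N_0$. ∎

### 3.5 Two examples

Theorem 1 can apply when ii and iii both fail. For $n\ge2$ take
$$\Gamma=|z_1-e^{-in\theta}|^2+|z_2-\bar z_3|^2+|1-z_2z_3|^2,$$
which is strictly plurisubharmonic. The constant functions $f_t=(0,e^{it},e^{-it})$ are minimizers with $a=(-\chi^n,0,0)$, so they have order $n$. At $f_0$ the form on $\mathcal N$ is $|h_2-\bar h_3|^2+|h_2+h_3|^2$. It vanishes only when $h_2=-h_3$ is an imaginary constant, so $\nu=1$. The $f_t$ with their positive multipliers form a manifold of dimension $2(n-1)+1$.

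Hypothesis iii′ cannot simply be omitted. Take $\Gamma=|z_1-e^{-i\theta}|^2+(\Re z_2)^4+(\Im z_2)^2$ and $x=((0,t),1)$ with $t$ real. With $e=((0,1),0)$ we have $T(x)=2t^3e$ and $T'(x)e=6t^2e$. So (7) sends $t$ to $\frac23t+O(t^3)$, and convergence is only linear.

## 4 A globally convergent algorithm for strongly convex Γ

In this section Γ is strongly convex, $s\ge3$ is an integer, and $\Omega=\{(f,w)\in\mathcal X^s:w>0\}$.

### 4.1 The algorithm

**Algorithm G.** Start with any $x\in\Omega$ and $\mu=1$.

**G1.** While $\|T_\mu(x)\|_s>\mu^2$, compute $\xi=-T_\mu'(x)^{-1}T_\mu(x)$ and replace $x$ by $x+t\xi$. Here $t$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$x+t\xi\in\Omega\qquad\text{and}\qquad\|T_\mu(x+t\xi)\|_s\le(1-t/2)\|T_\mu(x)\|_s.$$

**G2.** Run (7) from $x_0=x$ for as long as
$$\rho_{j+1}\le\rho_j/2,\qquad\|x_{j+1}-x_j\|_s\le2^{-j}\sqrt\mu,\qquad\min w_{j+1}\ge\mu.$$
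At the first failure, discard these iterates, halve μ, and return to G1 with $x$.

The algorithm uses neither the order of the solution nor any constant depending on Γ.

### 4.2 Estimates for fixed μ

Put $S(h,\kappa)=(h,-\kappa)$. For $\xi=(h,\kappa)\in X^0$, formula (5) gives
$$\langle T'_\mu(x)\xi,S\xi\rangle=\int\big(2w\,q(h,h)+\mu\kappa^2/w^2\big).\tag{13}$$
So for $\mu>0$ and $x\in\Omega$,
$$\|\xi\|_0\le C\|T'_\mu(x)\xi\|_0,\tag{14}$$
where $C$ depends only on $c_0$, μ, and positive upper and lower bounds for $w$.

**Lemma 2** *Let $\mu>0$. Then $T_\mu$ is injective on Ω, and $T'_\mu(x)$ is invertible on $X^s$ for every $x\in\Omega$. For each $R$, the inverses are uniformly bounded on the set where $\|x\|_s\le R$ and $w\ge1/R$.*

**Proof:** The set Ω is convex. Integrating (13) along a segment gives $\langle T_\mu(x)-T_\mu(\tilde x),S(x-\tilde x)\rangle>0$ for $x\ne\tilde x$. Invertibility follows from (14) and Lemma 1.

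Write $\partial=d/d\theta$. On the given set the coefficients in (4) are bounded in $W^s$. The Leibniz rule gives
$$\|\partial^sT'_\mu(x)\xi-T'_\mu(x)\partial^s\xi\|_0\le C\|\xi\|_{s-1}.$$
Applying (14) to $\partial^s\xi$, we get $\|\xi\|_s\le C(\|T_\mu'(x)\xi\|_s+\|\xi\|_{s-1})$. The last term is removed by the inequality $\|\xi\|_{s-1}\le\epsilon\|\xi\|_s+C_\epsilon\|\xi\|_0$ and (14). ∎

The next lemma keeps the weight from collapsing or concentrating during G1.

**Lemma 3** *Given $\mu>0$ and $R$, there is $C$ such that every $x\in\Omega$ with $\|T_\mu(x)\|_s\le R$ satisfies $\|x\|_s\le C$ and $w\ge1/C$.*

**Proof:** Write $T_\mu(x)=r=(r_1,r_2)$. Since $s\ge3$, the functions $r,r',r''$ are uniformly bounded, where a prime on a function denotes $\partial$. For some constant γ,
$$P[w\bar a]=r_1,\qquad\Gamma(\cdot,f)+\mu/w=\gamma+r_2.\tag{15}$$

*Bounds for $f$ and $1/w$.* Convexity gives $\Gamma(\cdot,f)\le\Gamma(\cdot,0)+2\Re\,a^tf$. Since $f$ is analytic, $\int wa^tf=\int\bar r_1^tf$. Multiplying the second equation in (15) by $w$ and integrating, we get $\gamma\le C(1+\|f\|_\infty)$. On the other hand,
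$$\tfrac12c_0|f|^2-C\le\Gamma(\cdot,f)\le\gamma+C.$$
Hence $\|f\|_\infty\le C$ and $\gamma\le C$. Then (15) gives $\mu/w\le C$.

*First derivatives.* Let a subscript θ denote differentiation in the first variable of Γ only. Differentiating $T_\mu(x)=r$ gives
$$T'_\mu(x)x'=r'-\Pi(w\bar a_\theta,\Gamma_\theta).$$
Pair this with $Sx'$, use (13), and integrate by parts:
$$\begin{aligned}J:=\int\Big(2w\,q(f',f')+\mu\frac{w'^2}{w^2}\Big)&=\int2\Re\,(\bar r_1'-wa_\theta)^tf'-\int(r_2'-\Gamma_\theta)\,w'\\&=\int2\Re\,(\bar r_1'-2wa_\theta)^tf'+\int(r_2''-\Gamma_{\theta\theta})\,w.\end{aligned}$$
Since $w\ge1/C$ and $\int w=1$, we obtain
$$J\le C+C\int w|f'|\le C+CJ^{1/2}.$$
So $J\le C$, and the oscillation of $\log w$ is bounded. Together with $\int w=1$ this gives $w\le C$. Consequently $\|x\|_1\le C$, and (14) holds with a uniform constant.

*Higher derivatives.* Let $2\le k\le s$, and suppose that $\|x\|_{k-1}\le C$. By the chain rule,
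$$\partial^kr=T'_\mu(x)\partial^kx+\Pi R_k.$$
Here $R_k$ is a sum of bounded functions times products of derivatives of $x$. Each factor has order at most $k-1$, and the orders sum to at most $k$. Factors of order at most $k-2$ are uniformly bounded. Factors of order $k-1$ are bounded in $L^2$, and a product has at most two of them. Using $\|g\|_\infty^2\le C\|g\|_0\|g\|_1$, we find
$$\|R_k\|_0\le C(1+\|\partial^{k-1}x\|_\infty)\le C(1+\|x\|_k^{1/2}).$$
By (14), $\|x\|_k\le C(1+\|x\|_k^{1/2})$. Hence $\|x\|_k\le C$. ∎

### 4.3 The limit as μ tends to 0

When $n>1$, some multipliers vanish at points of the circle, and Corollary 1 does not apply to them. We show that G1 selects a positive one.

**Lemma 4** *Assume $\gamma^*>\gamma_0$. There are a solution $x^c=(f^*,w^c)$ of Problem B and a constant $C$ with the following property. If $\mu>0$ is small, $x\in\Omega$ and $\|T_\mu(x)\|_s\le\mu^2$, then $\|x-x^c\|_s\le C\mu$.*

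**Proof:** By Propositions 1 and 2, the multipliers of $f^*$ form a compact convex subset of a finite dimensional space of smooth functions. This set contains $v>0$. Let $w^c$ maximize the upper semicontinuous function $\int\log w$ on it.

Differentiate along the segment from $w^c$ to $v$. Monotone convergence of the difference quotients gives $\int v/w^c\le1$. The reciprocal of a smooth function with a zero is not integrable, so $w^c>0$.

Since $\nu=0$, the null space of $T'(x^c)$ is
$$K=\{(0,\kappa)\in X^s:\kappa a\in\chi H^1_N\}.$$
Put $E(x)=\Pi(0,1/w)$, so that $T_\mu=T+\mu E$. Maximality of $w^c$ gives $\int\kappa/w^c=0$ for $(0,\kappa)\in K$, that is, $E(x^c)\in K^\perp$. Hence $T'(x^c)y_0=-E(x^c)$ for some $y_0\in K^\perp$.

For $(\mu,u,y)\in\mathbb R\times K\times K^\perp$ near $(0,0,y_0)$, define the smooth map
$$\Psi(\mu,u,y)=\int_0^1T'(x^c+u+t\mu y)\,y\,dt+E(x^c+u+\mu y).$$
It vanishes at $(0,0,y_0)$. Since $T(x^c+u)=0$ for all $u\in K$,
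$$T_\mu(x^c+u+\mu y)=\mu\Psi(\mu,u,y).\tag{16}$$

For the same reason $T'(x^c+u)$ annihilates $K$, so by symmetry its range lies in $K^\perp$. The $K$-component of $\Psi(0,u,y)$ is therefore that of $E(x^c+u)$, and it does not depend on $y$. Its derivative in $u$ at 0 is given by the negative definite form $-\int\kappa\kappa_1/(w^c)^2$ on $K$. The derivative in $y$ of the $K^\perp$-component is the isomorphism $T'(x^c)|_{K^\perp}$. Thus the derivative of Ψ in $(u,y)$ at $(0,0,y_0)$ is block triangular and invertible.

By the implicit function theorem, for small μ and small $r\in X^s$ the equation $\Psi(\mu,u,y)=r$ has a solution with
$$\|u\|_s+\|y-y_0\|_s\le C(|\mu|+\|r\|_s).$$
Take $r=T_\mu(x)/\mu$, which has norm at most μ. By (16) and the injectivity in Lemma 2, $x=x^c+u+\mu y$. ∎

### 4.4 Derivation of the global convergence result

**Theorem 2** *Let Γ be smooth and strongly convex, with $\gamma^*>\gamma_0$, and let $s\ge3$ be an integer. From every starting point in Ω, Algorithm G enters, after finitely many linear systems, a run of G2 that never fails. The iterates of this run converge to a solution $x_\infty=(f^*,w_\infty)$ of Problem B, where $f^*$ is the unique solution of $OPT^\infty$, and (9) holds for all large $j$.*

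*In particular, for small $\varepsilon>0$ the accuracy $\|f-f^*\|_s\le\varepsilon$ is reached after at most $C+\log_2\log(1/\varepsilon)$ linear systems, with $C$ depending on Γ, $s$ and the starting point.*

**Proof:** During one execution of G1 the residual decreases. By Lemmas 3 and 2, the points $x$ stay bounded, $w$ stays bounded below, and $\|\xi\|_s\le C\|T_\mu(x)\|_s$. Hence there is $t_0>0$ such that, at every step and for all $t\le t_0$, we have $x+t\xi\in\Omega$ and
$$\|T_\mu(x+t\xi)\|_s\le(1-t)\|T_\mu(x)\|_s+Ct^2\|T_\mu(x)\|_s^2\le(1-t/2)\|T_\mu(x)\|_s.$$
The residual thus decreases geometrically, and G1 ends after finitely many steps.

Suppose that every run of G2 fails. Then $\mu\to0$. By Lemma 4, the runs eventually start within $C\mu$ of $x^c$, so $\rho_0\le C\mu$. Corollary 1 at $x^c$ gives
$$\rho_{j+1}\le\rho_j/2,\qquad\|x_{j+1}-x_j\|_s\le C2^{-j}\mu,\qquad\min w_j\ge\min w^c-C\mu.$$
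For small μ all three tests are passed for every $j$, a contradiction.

So some run never fails. Its tests force convergence to a point $x_\infty$ with $T(x_\infty)=0$ and $w_\infty\ge\mu$. By (2) and Proposition 2, the first component of $x_\infty$ is $f^*$. Corollary 1 at $x_\infty$ gives (9) for large $j$, and iterating (9) gives the count. ∎

## 5 The Newton iteration for generic Γ

### 5.1 Negligible sets

Let $\mathcal G_\ell$ be the separable Fréchet space of smooth real functions on $\mathbb R^\ell\times\partial D\times\mathbb C^N$. Its elements are families $\Gamma_t$, $t\in\mathbb R^\ell$, and $\mathcal G_0$ is the space of single functions Γ. Let $\mathcal P_d\subset\mathcal G_\ell$ be the finite dimensional space of functions
$$r(e^{i\theta})+2\Re\,b(e^{i\theta})^tz,\tag{17}$$
where $r$ is real, $b$ is $\mathbb C^N$-valued, and both are trigonometric polynomials of degree at most $d$.

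**Definition 2** *A closed subset of $\mathcal G_\ell$ is thin if, for some $d$, it meets every translate of $\mathcal P_d$ in a set of Lebesgue measure zero. A set is negligible if it is covered by countably many thin sets.*

Negligible sets are small in two senses. First, a thin set is nowhere dense, so a negligible set is of first category. This remains true within the strictly plurisubharmonic functions, since adding (17) does not change $A$. Second, fix any Γ and add (17), where $r$ and $b$ are almost surely smooth random Fourier series whose real coefficients are independent and have densities. By Fubini's theorem, the sum avoids a given negligible set with probability one.

### 5.2 The order of generic solutions

**Theorem 3** *(a) For Γ outside a negligible subset of $\mathcal G_0$, every stationary $f\in A_N$ that satisfies (L) has $n=1$ and $\nu=0$.*

*(b) For a family outside a negligible subset of $\mathcal G_\ell$, and for every $t$, each stationary $f\in A_N$ of $\Gamma_t$ that satisfies (L) has order $n\le1+\ell/(2N)$.*

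*(c) If $\ell=2Nm$ with $m$ a positive integer, there is a nonempty open set of families in which such an $f$ of order at least $m+1$ occurs.*

**Proof:** Take $s=1$. For an integer $m\ge0$, define
$$\Phi_m(\Gamma,t,x)=\Big(\bar\chi^mP[\chi^mw\bar a],\ \ \Gamma_t(\cdot,f)-\int\Gamma_t(\cdot,f)\Big).$$
This is the map $T$ of $\Gamma_t$, together with the Fourier coefficients of $w\bar a$ of indices $-m,\dots,-1$. Its target is $X^1\oplus\mathbb C^{Nm}$. It vanishes exactly when $T(x)=0$ and $wa\in\chi^{m+1}H^2_N$.

Let $\mathcal D$ be the derivative of $\Phi_m$ in $(t,x)$. Both $\Phi_m$ and $\mathcal D$ are continuous in $(\Gamma,t,x)$. Where $w>0$ and (L) holds, Lemma 1 shows that $\mathcal D$ is Fredholm of index $\ell-2Nm$. Call a zero of $\Phi_m$ *bad* if $x$ is smooth, $w>0$, (L) holds, and $\mathcal D$ is not onto. We claim that the families having a bad zero form a negligible set.

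Let $C_j$ be the set of $(t,x)$ with $|t|\le j$, $\|x\|_2\le j$ and $w\ge1/j$. It is compact in $\mathbb R^\ell\times\mathcal X^1$. Let $B_j\subset\mathcal G_\ell\times C_j$ consist of the zeros at which $\mathcal D$ is not onto and the determinant in (L) has modulus at least $1/j$. Each $B_j$ is closed, and every bad zero lies in some $B_j$.

Fix a point of $B_j$. The derivative of $\Phi_m$ in the direction (17) is
$$\Big(\bar\chi^mP[\chi^mw\bar b],\ \ r+2\Re\,b^tf-\int(r+2\Re\,b^tf)\Big).\tag{18}$$
As $r$ and $b$ range over $W^1$, this takes every value $(g_1,g_2)$ in the target: choose $b=\bar g_1/w$ and $r=g_2-2\Re\,b^tf$. Trigonometric polynomials are dense in $W^1$, and $\mathcal D$ has closed range of finite codimension. So for some $d$, the derivative of $\Phi_m$ along $\mathcal P_d\times\mathbb R^\ell\times X^1$ is onto. This surjectivity, (L) and $w>0$ all persist on an open neighborhood $U$ of the point. Choose a closed neighborhood $U'\subset U$.

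For any Γ, consider the triples $(\pi,t,x)$, with $\pi\in\mathcal P_d$, such that $(\Gamma+\pi,t,x)$ is a zero of $\Phi_m$ in $U$. They form a smooth, second countable, finite dimensional manifold. The critical points of its projection to $\mathcal P_d$ are exactly the points where $\mathcal D$ is not onto. By Sard's theorem their image has measure zero.

The projection of $B_j\cap U'$ to $\mathcal G_\ell$ is closed, because $C_j$ is compact. By the preceding paragraph it is thin. Countably many sets $U'$ cover $B_j$, and the claim follows.

By Proposition 1, a stationary $f$ that satisfies (L) and has order at least $m+1$ gives the smooth zero $x=(f,v)$ of $\Phi_m$.

For (a), take $\ell=m=0$. If this zero is not bad, then $T'(x)$ is onto, hence invertible. Proposition 3 gives $n=1$ and $\nu=0$.

For (b), let $m$ be the least integer greater than $\ell/(2N)$. The index of $\mathcal D$ is negative, so such a zero would be bad. Outside a negligible set we therefore have $n\le m\le1+\ell/(2N)$.

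For (c), take $\Gamma=|z-e^{-i(m+1)\theta}e_1|^2$, where $e_1=(1,0,\dots,0)^t$, and $x=(0,1)$. Here $a=-\chi^{m+1}e_1$ and $\nu=0$. A null vector of the $x$-derivative of $\Phi_m$ thus has the form $(0,\kappa)$ with $\kappa a\in\chi^{m+1}H^2_N$. Then κ is real, analytic and of mean zero, so $\kappa=0$. The range of this derivative therefore has codimension $2Nm=\ell$.

By (18) there are $\pi_1,\dots,\pi_\ell$ in some $\mathcal P_d$ whose images span a complement of that range. For the family $\Gamma+\sum t_i\pi_i$, the operator $\mathcal D$ is invertible at $t=0$, $x=(0,1)$. By the implicit function theorem with a continuous parameter, every nearby family has a zero with $w>0$ and (L). At such a zero, $pwa\in\chi H^2_N$ for every real trigonometric polynomial $p$ of degree at most $m$. Hence $2n-1\ge2m+1$. ∎

**Corollary 2** *Let Γ be strictly plurisubharmonic and lie outside the negligible set of Theorem 3(a). Then every stationary $f^*\in A_N$ that satisfies i is smooth, has a unique multiplier $w^*$, and satisfies ii and iii. The unmodified Newton iteration $x^+=x-T'(x)^{-1}T(x)$ converges locally and quadratically to $(f^*,w^*)$ in $\mathcal X^s$, for every $s>1/2$.*

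**Proof:** Apply Proposition 1 and Theorem 3(a). By Lemma 1 and Proposition 3, $T'(f^*,w^*)$ is invertible on $X^s$. The standard theorem on Newton's method for a smooth map of Banach spaces gives the last assertion. ∎

This proves Conjecture 1 of [HMW] for continuous solutions and strictly plurisubharmonic Γ, which includes every case considered in their Theorem 6. We make no claim about discontinuous solutions, or about solutions at which (L) fails.

## 6 References

[C] E. M. Chirka. Regularity of the boundaries of analytic sets. Math. USSR Sbornik 45 (1983), 291–335.

[DHM] H. Dym, J. W. Helton and O. Merino. Multidisk problems in $H^\infty$ optimization: a method for analysing numerical algorithms. Indiana Univ. Math. J. 51 (2002).

[G] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[HMW] J. W. Helton, O. Merino and T. E. Walker. Algorithms for optimizing over analytic functions. Indiana Univ. Math. J. 42 (1993).

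[HMW2] J. W. Helton, O. Merino and T. E. Walker. $H^\infty$ optimization with plant uncertainty and semidefinite programming. Int. J. Robust Nonlinear Control 8 (1998).

[L] L. Lempert. La métrique de Kobayashi et la représentation des domaines sur la boule. Bull. Soc. Math. France 109 (1981), 427–474.

[Meg] N. Megiddo. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*, Springer, 1989.

[Mer] O. Merino. On qualitative properties of solutions to problems of optimization over $H^\infty$. As cited in [HMW].

[NN] J. Neuwirth and D. J. Newman. Positive $H^{1/2}$ functions are constants. Proc. Amer. Math. Soc. 18 (1967), 958.

[S] S. Smale. An infinite dimensional version of Sard's theorem. Amer. J. Math. 87 (1965), 861–866.

[Wb] S. M. Webster. On the reflection principle in several complex variables. Proc. Amer. Math. Soc. 71 (1978), 26–28.

[We] E. Wegert. A Riemann–Hilbert approach to filter design. In *Large Truncated Toeplitz Matrices, Toeplitz Operators, and Related Topics*, Springer, 2017.

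[Wh1] M. A. Whittlesey. Polynomial hulls and $H^\infty$ control for a hypoconvex constraint. Math. Ann. 317 (2000); arXiv:math/0001039.

[Wh2] M. A. Whittlesey. Polynomial hulls and an optimization problem. J. Geom. Anal. 14 (2004); arXiv:math/0407023.

[YF] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. 15 (2001), 239–249.
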